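# On a Short Proof of the Local Pooling Threshold in Random Graphs under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract—** Local Pooling (LoP) is a condition on a wireless network that guarantees the throughput optimality of greedy maximal scheduling. Under primary interference, Wildman and Weber found the limiting probability that an Erdős–Rényi (ER) graph with edge probability $p\sim x/n$ satisfies LoP. Their proof rests on a forbidden subgraph theorem, a joint Poisson limit theorem for cycle counts, and the FKG inequality. We prove their theorem, for all $x$, directly from the definition of LoP and without any of these tools. A single first-moment estimate, for the cycles that share a component with another cycle, controls both the reduction of LoP to cycle lengths and the dependence between cycles. For $np<1$, it places the probability of LoP within $p/(1-np)^3$ of an explicit product. We also recover their bounds on the LoP factor and confirm their conjecture that $n^{-6/5}$ is a threshold for the squared radius in random geometric (RG) graphs on the unit square.

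*Index Terms—* local pooling; greedy maximal scheduling; primary interference; random graphs; threshold functions.

## I. Introduction

A scheduling policy is *throughput optimal* if it stabilizes the queues of a network whenever some policy can. Maximum weight scheduling has this property [1], but it solves a global optimization problem in every time slot. Greedy Maximal Scheduling (GMS) is cheaper: it scans the links from longest queue to shortest and activates each link that conflicts with none already chosen. One would like to know how often the topology of a random network guarantees that this shortcut costs no throughput.

### A. Related Work

Dimakis and Walrand [2] introduced Local Pooling (LoP) as a sufficient condition for the optimality of GMS. Joo *et al.* [3] measure the performance of GMS on other graphs by the LoP factor $\sigma$. Under primary interference, Birand *et al.* [4, Thm. 3.1] characterize LoP by an infinite list of forbidden cycles and dumbbells.

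The main theorem of Wildman and Weber [5, Thm. 2] gives the limiting probability of LoP in Erdős–Rényi (ER) graphs. Theirs is the only published proof that we know. It starts from the characterization in [4]. The upper bound uses the joint Poisson limit of cycle counts [6, Cor. 4.9] and a truncation of cycle lengths. The lower bound uses the FKG inequality and separate counts of cycles and dumbbells.

Another proof could be assembled from the literature on cycles in sparse random graphs, which begins with Erdős and Rényi [7]. In the model with a fixed number of edges, Flajolet *et al.* [8, Cor. 7] and Noy *et al.* [9] find the probability of avoiding a prescribed set of cycle lengths by generating functions and contour integration. That route also needs a transfer between models, a bound on components with several cycles, and a reduction of LoP to cycles.

The devices used below have precedents. Putting weight around a leaf is the familiar way to prove LoP for trees, going back to [2], and the LoP factor of a cycle is known [4, Lem. 5.1]. Our count is a variant of the classical argument that excludes subcritical components with two cycles [10, Ch. 5]. The fact that the counted quantity vanishes is recorded in [11, Cor. 2.7]. Boppana and Spencer [12] treat forbidden events one at a time in their proof of Janson's inequality, and Isaev *et al.* [13] develop an additive form of that induction. In particular, the upper bound in our Lem. 3 also follows from [13, Lem. 3.1], and its lower bound from the FKG inequality. Conditioning on a subgraph by adding its edges is a standard coupling [14].

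### B. Motivation & Contributions

Our aim is a proof of [5, Thm. 2] that stays short with every ingredient written out. Call a cycle *crowded* if its component contains another cycle, and let $\delta$ be the expected number of crowded cycles. We make two approximations: that LoP depends only on cycle lengths, and that cycles occur independently. Each has error at most $\delta$, so one estimate suffices. Tab. I shows what this replaces. None of the results cited above is used in our proofs.

**Table I. Ingredients of the Two Proofs**

| Step | In [5] | Here |
|---|---|---|
| From LoP to cycles | characterization of all LoP graphs [4] | direct check of leaves and cycles (Lem. 1) |
| Upper bound | joint Poisson limit and truncation | one recursion (Lem. 3) |
| Lower bound | FKG inequality | the same recursion |
| Graphs with two cycles | dumbbell counts, by cases | one bound on $\delta$ (Lem. 2) |
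| $x\ge1$ | joint Poisson limit | monotonicity |

In §II we give the model and the deterministic lemma. In §III we state the main theorem (Thm. 1) and its consequences for the LoP factor. In §IV we treat random geometric (RG) graphs and giant components, and §V concludes. Proofs appear in the Appendix, where Apps. A–C form the entire proof of Thm. 1.

## II. Model & Definitions

The ER graph $G_{n,p}$ contains each edge of the complete graph $K_n$ independently with probability $p=p(n)$. The RG graph $G_{n,r}$ has $n$ independent uniform points of the unit square as nodes, two being adjacent when their distance is less than $r=r(n)$. Under primary interference, two edges conflict when they share a node, so the maximal schedules are the maximal matchings. A property holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$.

### A. Threshold Functions

Let $\mathcal P$ be a *monotone decreasing* property, that is, one preserved by deleting edges. Write $e(n)$ for $p(n)$ or $r(n)^2$, according to the model. Then $\mathbb P\{\mathcal P\}$ is nonincreasing in $e(n)$, since the sparser graph can be obtained from the denser one by deleting edges.

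**Definition 1** (Threshold Functions [7]). A function $e^*(n)$ is a *threshold function* for $\mathcal P$ if $\mathbb P\{\mathcal P\}$ tends to $1$ when $e/e^*\to0$ and to $0$ when $e/e^*\to\infty$. It is *regular*, with continuous distribution function $F$, if also $\mathbb P\{\mathcal P\}\to F(x)$ whenever $e/e^*\to x\in(0,\infty)$.

### B. Graph Properties

**Definition 2** (Local Pooling [2]). A graph $H$ *pools* if its edges can be given nonnegative weights so that every maximal matching of $H$ has total weight $1$. A graph satisfies *LoP* if each of its subgraphs with at least one edge pools.

Tab. II lists the properties that we use. The first two are monotone decreasing by definition.

**Table II. Graph Properties**

| Symbol | Property |
|---|---|
| $\mathcal P_{\rm lop}$ | LoP holds |
| $\mathcal P_L$ | no cycle has its length in the set $L\subseteq\{3,4,\dots\}$ |
| $\mathcal P_{\rm giant}(\beta)$ | some component has at least $\beta n$ nodes |

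Partition the positive integers into
$$\mathcal K=\{1,2,3,4,5,7\},\qquad \mathcal L=\{6,8,9,10,\dots\}.$$

**Lemma 1** (LoP without Crowded Cycles). *Every graph in $\mathcal P_{\rm lop}$ lies in $\mathcal P_{\mathcal L}$. Every graph in $\mathcal P_{\mathcal L}$ with no crowded cycle lies in $\mathcal P_{\rm lop}$.*

*Proof:* See App. B. ∎

**Remark 1.** In [5], $\mathcal P_{\rm lop}$ is handled through the equivalent description from [4]: there is no cycle with length in $\mathcal L$, and no dumbbell formed by two cycles with lengths in $\{5,7\}$ joined by a possibly trivial path. Lem. 1 is immediate from that description. We prove it from Def. 2 so that the theorem of [4] is not needed.

**Definition 3** (LoP Factor [3]). The *LoP factor* $\sigma(G)$ is the infimum of the numbers $s$ such that $s\mu\ge\nu$ coordinatewise, for some subgraph $H$ with an edge and some convex combinations $\mu,\nu$ of incidence vectors of maximal matchings of $H$. An edgeless graph has $\sigma=1$.

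## III. ER Graphs

### A. Local Pooling

For $k\ge3$, the graph $K_n$ contains $N_k=n(n-1)\cdots(n-k+1)/(2k)$ cycles of length $k$. If cycles occurred independently, $\mathcal P_L$ would have probability
$$\Pi_L=\prod_{k\in L,\ k\le n}(1-p^k)^{N_k}.$$
The following is [5, Thm. 2], together with a bound for finite $n$.

**Theorem 1** (Regular Threshold for $\mathcal P_{\rm lop}$ in $G_{n,p}$). *Under primary interference, if $np\to x\in[0,\infty]$, then*
$$
\lim_{n\to\infty}\mathbb P\{\mathcal P_{\rm lop}\}=F(x):=
\begin{cases}
\sqrt{1-x}\,\exp\Big(\sum_{k\in\mathcal K}\dfrac{x^k}{2k}\Big), & x<1,\\[4pt]
0, & x\ge1.
\end{cases}\tag{1}
$$
*Thus $1/n$ is a regular threshold function for $\mathcal P_{\rm lop}$, with distribution function $F$. Moreover, whenever $np<1$,*
$$
\big|\mathbb P\{\mathcal P_{\rm lop}\}-\Pi_{\mathcal L}\big|\le\frac{p}{(1-np)^3}.\tag{2}
$$

*Proof:* See App. C. ∎

### B. The LoP Factor

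The same argument, applied to the cycle lengths divisible by $6$, gives the bounds of [5, Prop. 2 and Thm. 3]. We state them with lower and upper limits and make no claim that $\mathbb E[\sigma]$ converges.

**Corollary 1** ($\sigma$-LoP Bounds in $G_{n,p}$). *Let $np\to x\in[0,\infty]$. Put $F_u(x)=(1-x^6)^{1/12}$ for $x<1$, and $F_u(x)=0$ otherwise. Then*
$$
\frac{1+F(x)}2\le\liminf_{n\to\infty}\mathbb E[\sigma]\le\limsup_{n\to\infty}\mathbb E[\sigma]\le\frac{2+F_u(x)}3 .
$$
*If $x\ge1$, then $1/2\le\sigma\le2/3$ a.a.s.*

*Proof:* See App. D. ∎

## IV. RG Graphs

This section is not needed for Thm. 1. It shows that the companion theorems of [5] have equally elementary proofs.

### A. Local Pooling

Parts ii) and iii) below recover [5, Props. 4 and 5, Thm. 5], which were derived from a Poisson limit theorem of Penrose [15]. Part i), a routine first-moment bound, supplies the missing half of [5, Conj. 1].

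**Proposition 1** (Threshold for $\mathcal P_{\rm lop}$ in $G_{n,r}$). *Under primary interference, let $n^{6/5}r^2\to x$, and put $U(x)=\exp(-(\pi x/4)^5/6!)$.*

*i) If $x=0$, then $\mathcal P_{\rm lop}$ holds a.a.s.*

*ii) If $0<x<\infty$, then $\limsup\mathbb P\{\mathcal P_{\rm lop}\}\le U(x)$ and $1/2\le\mathbb E[\sigma]\le(2+U(x))/3+o(1)$.*

*iii) If $x=\infty$, then a.a.s. $1/2\le\sigma\le2/3$ and $\mathcal P_{\rm lop}$ fails.*

*Proof:* See App. E. ∎

### B. Connectivity and Giant Components

One argument gives the exclusion results [5, Thms. 4 and 6] in both models, with no assumption on the sequence $p(n)$ or $r(n)$. Connectivity is the case $\beta=1$.

**Corollary 2** (Mutual Exclusion). *Fix $\beta\in(0,1]$. In both $G_{n,p(n)}$ and $G_{n,r(n)}$,*
$$\lim_{n\to\infty}\mathbb P\{\mathcal P_{\rm lop}\cap\mathcal P_{\rm giant}(\beta)\}=0 .$$

*Proof:* See App. F. ∎

## V. Conclusion

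Under primary interference, the LoP threshold in ER graphs follows from a check of leaves and cycles, one recursion, and one count. Crowded cycles account for the error in both approximations, and their expected number is $O(1/n)$ when $np$ stays bounded below $1$. Bound (2) loses its force when $1-np$ is of order $n^{-1/3}$, and we have not studied the rate of convergence in that window.

## Appendix

### A. Ancillary Lemmas

In Apps. A and C, $G=G_{n,p}$, and $\delta$ is the expected number of cycles of $G$ whose component contains another cycle.

**Lemma 2** (Expected Crowded Cycles). *If $c=np<1$, then $\delta\le p/(1-c)^3$.*

*Proof:* A *handle* on a cycle $\Gamma$ consists of a path $v_0\cdots v_l$, $l\ge0$, that meets $\Gamma$ exactly in $v_0$, and one more edge from $v_l$ to a node of $\Gamma$ or of the path. This last edge must belong to neither $\Gamma$ nor the path.

Every crowded cycle $\Gamma$ has a handle in $G$. Indeed, let $\Gamma'$ be another cycle in its component. If the two cycles meet, take an edge of $\Gamma'$ that is not in $\Gamma$, and extend it along $\Gamma'$ until each end first lies on $\Gamma$. If they are disjoint, take a shortest path from $\Gamma$ to $\Gamma'$ and continue once around $\Gamma'$.

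For given $l$, a $k$-cycle has at most $k\,n^l(k+l)$ handles in $K_n$, and the cycle and handle together have $k+l+1$ edges. Hence
$$
\delta\le\sum_{k\ge3}\sum_{l\ge0}\frac{n^k}{2k}\,k\,n^l(k+l)\,p^{k+l+1}
\overset{(a)}{\le}\frac p2\sum_{j\ge1}j^2c^j
=\frac{p\,c(1+c)}{2(1-c)^3}\le\frac{p}{(1-c)^3},
$$
where $(a)$ groups the at most $j$ terms with $k+l=j$. ∎

**Lemma 3** (Near Independence of Cycles). *For all $n$, $p$ and $L\subseteq\{3,4,\dots\}$,*
$$0\le\mathbb P\{\mathcal P_L\}-\Pi_L\le\delta .$$

*Proof:* List the cycles of $K_n$ with length in $L$ as $\Gamma_1,\dots,\Gamma_m$, and put $a_i=\mathbb P\{\Gamma_i\subseteq G\}$. Let $\mathcal Q_i$ be the set of graphs containing none of $\Gamma_1,\dots,\Gamma_i$, and put $q_i=\mathbb P\{G\in\mathcal Q_i\}$. Thus $q_0=1$ and $q_m=\mathbb P\{\mathcal P_L\}$.

The graph $G\cup\Gamma_i$ is independent of the event $\{\Gamma_i\subseteq G\}$, and it equals $G$ on that event. So, for any set $\mathcal A$ of graphs,
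$$\mathbb P\{\Gamma_i\subseteq G,\ G\in\mathcal A\}=a_i\,\mathbb P\{G\cup\Gamma_i\in\mathcal A\}.\tag{3}$$
For $\mathcal A=\mathcal Q_{i-1}$, the left side is $q_{i-1}-q_i$. Therefore
$$
\begin{aligned}
\varepsilon_i:=q_i-(1-a_i)q_{i-1}
&=a_i\big(\mathbb P\{G\in\mathcal Q_{i-1}\}-\mathbb P\{G\cup\Gamma_i\in\mathcal Q_{i-1}\}\big)\\
&\overset{(a)}{=}a_i\,\mathbb P\{G\in\mathcal Q_{i-1},\ G\cup\Gamma_i\notin\mathcal Q_{i-1}\}\\
&\overset{(b)}{\le}a_i\,\mathbb P\{\Gamma_i\text{ is crowded in }G\cup\Gamma_i\}\\
&\overset{(c)}{=}\mathbb P\{\Gamma_i\text{ is a crowded cycle of }G\},
\end{aligned}
$$
where $(a)$ holds because $\mathcal Q_{i-1}$ is closed under deleting edges, $(b)$ holds because an earlier cycle created by adding $\Gamma_i$ shares an edge with $\Gamma_i$, and $(c)$ is (3).

Thus $\varepsilon_i\ge0$ and $\sum_i\varepsilon_i\le\delta$. Unrolling the recursion gives
$$q_m=\Pi_L+\sum_i\varepsilon_i\prod_{j>i}(1-a_j),$$
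and the last sum lies in $[0,\delta]$. ∎

### B. Lem. 1 (LoP without Crowded Cycles)

*Proof:* Consider first the $k$-cycle $C_k$. It pools if and only if all its maximal matchings have the same size. If they do, constant weights work. Conversely, given pooling weights $\alpha$ and a maximal matching $M$, summing over the $k$ rotations of $M$ gives $k=|M|\sum_e\alpha(e)$, which determines $|M|$.

A nonempty matching of $C_k$ is maximal exactly when every gap between successive matched edges has one or two edges. The possible sizes are therefore the integers $m$ with $2m\le k\le3m$. There is one such $m$ for $k=3,4,5,7$. For $k\in\mathcal L$, both $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor-1$ qualify. So $C_k$ pools exactly when $k\notin\mathcal L$, which proves the first assertion.

Now let $G\in\mathcal P_{\mathcal L}$ have no crowded cycle, and let $H\subseteq G$ have an edge. We may assume that $H$ is connected, since pooling weights on one component extend by zero to the others.

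If $H$ has a leaf, let $u$ be its neighbor. Every maximal matching contains exactly one edge at $u$, so we give weight $1$ to the edges at $u$ and $0$ to the rest.

Otherwise all degrees in $H$ are at least $2$. As $H$ has at most one cycle, it has no more edges than nodes, so all degrees equal $2$. Then $H$ is a cycle whose length is not in $\mathcal L$, and it pools. ∎

### C. Thm. 1 (Regular Threshold for $\mathcal P_{\rm lop}$ in $G_{n,p}$)

*Proof:* A crowded cycle exists with probability at most $\delta$, so Lem. 1 gives
$$0\le\mathbb P\{\mathcal P_{\mathcal L}\}-\mathbb P\{\mathcal P_{\rm lop}\}\le\delta .$$
By Lem. 3, $|\mathbb P\{\mathcal P_{\rm lop}\}-\Pi_{\mathcal L}|\le\delta$. Lem. 2 now yields (2).

Suppose $np\to x<1$, and fix $y\in(x,1)$. For each $k$ we have $N_kp^k\to x^k/(2k)$, and for large $n$ we have $N_kp^k\le y^k$ for all $k$. Also, $-\log(1-p^k)=(1+O(p))p^k$ uniformly in $k$. By dominated convergence, for any $L$,
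$$\Pi_L\to\exp\Big(-\sum_{k\in L}\frac{x^k}{2k}\Big).\tag{4}$$
Since $\sum_{k\ge1}x^k/(2k)=-\log\sqrt{1-x}$, this limit is $F(x)$ for $L=\mathcal L$. The right side of (2) tends to $0$, so (1) follows.

Suppose $x\ge1$. For every $y\in(0,1)$, eventually $p\ge y/n$, so monotonicity gives $\limsup\mathbb P\{\mathcal P_{\rm lop}\}\le F(y)$. Finally, $F(y)\to0$ as $y\uparrow1$. ∎

### D. Cor. 1 ($\sigma$-LoP Bounds in $G_{n,p}$)

*Proof:* Taking $\mu=\nu$ in Def. 3 shows that $\sigma\le1$. The sizes of two maximal matchings differ by a factor of at most $2$, so summing the coordinates of $s\mu\ge\nu$ gives $s\ge1/2$. Under LoP, summing with the pooling weights gives $s\ge1$.

On $C_{6j}$, averaging the rotations of maximal matchings of sizes $3j$ and $2j$ gives $\mu\equiv1/2$ and $\nu\equiv1/3$. A graph containing $C_{6j}$ thus has $\sigma\le2/3$. With $L=\{6,12,18,\dots\}$, every graph therefore satisfies
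$$\frac{1+\mathbf 1\{\mathcal P_{\rm lop}\}}2\le\sigma\le\frac{2+\mathbf 1\{\mathcal P_L\}}3.\tag{5}$$

For $x<1$, Lems. 2 and 3 and (4) give
$$\mathbb P\{\mathcal P_L\}\to\exp\Big(-\sum_{j\ge1}\frac{x^{6j}}{12j}\Big)=F_u(x).$$
For $x\ge1$ the limit is $0$, by monotonicity as in App. C. Both claims now follow from (5) and Thm. 1. ∎

### E. Prop. 1 (Threshold for $\mathcal P_{\rm lop}$ in $G_{n,r}$)

*Proof:* *i)* Placing its nodes one at a time shows that a given tree with $l$ edges is present with probability at most $(\pi r^2)^l$. The expected number of six-node trees is thus $O(n^6r^{10})=o(1)$, and a.a.s. every component has at most five nodes.

Every graph with an edge and at most five nodes pools. Give weight $1$ to each edge that meets all other edges, and weight $1/2$ to the rest. A maximal matching is then either one edge of the first kind or two edges of the second. Since only connected subgraphs need checking (App. B), LoP holds a.a.s.

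*ii)* We use a one-sided form of the recursion in Lem. 3, as in [13]. List the six-node sets as $S_1,\dots,S_m$, where $m=\binom n6$. Let $A_i$ be the event that all nodes of $S_i$ are at distance less than $r/2$ from its lowest-numbered node. On $A_i$, the set $S_i$ spans a clique and hence a $6$-cycle. These events have a common probability $a\sim(\pi r^2/4)^5$, because the lowest-numbered node lies within $r/2$ of the boundary with probability $O(r)$. Thus $ma\to(\pi x/4)^5/6!$.

Let $q_i$ be the probability that none of $A_1,\dots,A_i$ occurs. Let $D_i$ be the event that no $A_j$ occurs with $j<i$ and $S_j\cap S_i=\emptyset$. Then $D_i$ is independent of $A_i$, and $\mathbb P\{D_i\}\ge q_{i-1}$.

If $D_i$ occurs together with some $A_j$, $j<i$, then a node outside $S_i$ is adjacent to a node of $S_i$. Given the positions of the nodes of $S_i$, such an adjacency has probability at most $6n\pi r^2$. Hence
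$$q_{i-1}-q_i\ge\mathbb P\{A_i\cap D_i\}-6an\pi r^2\ge aq_{i-1}-6an\pi r^2 .$$
Unrolling gives $q_m\le(1-a)^m+6ma\,n\pi r^2$, and the right side tends to $U(x)$ because $nr^2\to0$. So the probability of having no $6$-cycle is at most $U(x)+o(1)$. Apply Lem. 1 and (5).

*iii)* By monotonicity, the probability of having no $6$-cycle is at most $U(y)+o(1)$ for every fixed $y>0$. It therefore tends to $0$, and Lem. 1 and (5) apply again. ∎

### F. Cor. 2 (Mutual Exclusion)

*Proof:* Put $d=np$ or $d=n\pi r^2$, according to the model. A given path with $l$ edges is present with probability at most $(d/n)^l$. Fix $y\in(0,1)$.

If $d\le y$, the expected number of ordered pairs of nodes in a common component, equal nodes included, is at most $n\sum_{l\ge0}y^l=n/(1-y)$. Markov's inequality gives
$$\mathbb P\{\mathcal P_{\rm giant}(\beta)\}\le\frac1{\beta^2n(1-y)} .$$

If $d>y$, then $\mathbb P\{\mathcal P_{\rm lop}\}$ is at most its value at $d=y$. That value tends to $F(y)$ in the ER model (Thm. 1) and to $0$ in the RG model (Prop. 1).

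One of the two cases applies for each $n$, so the joint probability has upper limit at most $F(y)$. Let $y\uparrow1$. ∎
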